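# Sequence Probability Estimation Without Poisson Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the estimation of the probability of an i.i.d. string of length $n$ when the source is unknown and every symbol has probability of order $1/n$. Wagner, Viswanath, and Kulkarni constructed an estimator for this problem and proved it strongly consistent by comparing Good-Turing statistics with Poisson mixtures. We give a short proof for the same estimator, under the same hypotheses, in which the Poisson distribution plays no part. The estimator is rewritten as an average of a single function of the symbol counts. Its mean is found by counting successes in a run of coin tosses, and its concentration follows directly from McDiarmid's inequality. The argument also covers the frequency-by-frequency and two-sequence estimators.

## I. Introduction

When a string is about as long as its alphabet is large, a typical symbol is seen only a few times and the source distribution cannot be learned. Wagner, Viswanath, and Kulkarni [1], who were motivated by natural language, showed that the normalized log-probability of the string can be learned nonetheless. Their main theorem [1, Theorem 3] states that an explicit linear combination $\zeta_n$ of Good-Turing statistics estimates it with an error that vanishes almost surely. This paper gives a simpler proof of that theorem.

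### A. The Source of the Difficulty

The coefficients of $\zeta_n$ are large and of both signs, and the number of terms grows with $n$. Convergence of each Good-Turing statistic is therefore not enough, and the proof in [1] develops two quantitative refinements of it. The first compares binomial and Poisson mass functions uniformly over a growing range of indices, and carries the error through the sums defining the estimator [1, Lemmas 12, 13, 22, 23 and Corollary 1]. The second gives an $L^1$ concentration rate for the whole Good-Turing vector, using Stirling-type bounds to control the frequent symbols [1, Lemma 11].

### B. Contributions of this Paper

We show that neither refinement is needed.

- Once the order of summation is changed, the factorials in $\zeta_n$ count lists of positions that hold the same symbol. The expected number of such lists can be written down exactly, and this replaces the Poisson comparison.
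- In this form, changing one letter of the string visibly changes only two terms of $\zeta_n$. No convergence or concentration result for the Good-Turing statistics is required.

The only result that we quote, beyond elementary probability, is McDiarmid's inequality, which [1] also uses. The proof gives a rate of convergence at no extra cost.

### C. Connections to the Literature

The closest work is [1], together with its conference precursor [2], which assumes known bounds on the symbol probabilities. The model, the estimator, and the idea of expanding the logarithm about a slowly growing point are due to those authors. We also keep their division of the error into bias and fluctuation. The elementary bounds (8) and (9) below play the roles of their Lemmas 1 and 24, and we treat the true sequence probability as they do.

Ohannessian, Tan, and Dahleh [3] obtain other consistent estimators by recovering the mixing distribution of the Poisson mixture, and they use Le Cam's theorem for the Poisson comparison. They rely on the Good-Turing results of [1]. To estimate the sequence probability, they also assume either known bounds on the symbol probabilities or a finitely supported limit that is approached at a polynomial rate. Later entropy estimators [4]–[6] achieve optimal sample complexity for arbitrary distributions. They require a more delicate analysis, and those results do not concern $\zeta_n$.

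Our individual tools are familiar. The Good-Turing estimator [7] has a well-known leave-one-out interpretation; see [8] for a recent account. Falling factorials are the standard means of estimating powers of a probability [5], [6]. Lemma 1 is a binomial counterpart of the Poisson identity $E[Kf(K-1)]=xE[f(K)]$, which underlies the work of Robbins [9] and Chen [10], and deleting a few trials is a standard step in Chen's method. McDiarmid's inequality was applied directly to entropy estimators by Antos and Kontoyiannis [11] and by Paninski [12]. What this paper adds is the observation that these tools suffice once $\zeta_n$ is written in the form (10).

### D. Outline

Section II gives the model and the theorem. Section III proves a counting lemma, and Section IV deduces the theorem from it. Section V states two extensions, whose proofs are in Appendices A and B. The proof of the main theorem does not use the appendices.

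## II. The Rare-Events Model

Fix constants $0<\check c\le\hat c$, which are unknown to the estimator, and put $C=[\check c,\hat c]$. For each $n$, the string $\mathbf X=(X_1,\dots,X_n)$ is i.i.d. with distribution $p_n$ on a finite alphabet $A_n$, where

$$np_n(a)\in C\quad\text{for all }a\in A_n. \tag{1}$$

The law $P_n$ of $np_n(X_1)$ is called the *shadow* of $p_n$.

**Definition 1** ([1]). *The sequence $(A_n,p_n)$ is a* rare-events source *if it satisfies (1) and $P_n$ has a weak limit $P$.*

Logarithms are natural, and $b=\max_{x\in C}|\log x|$. The quantity to be estimated is

$$L_n=\frac1n\log p_n(\mathbf X)+\log n=\frac1n\sum_{i=1}^n\log\bigl(np_n(X_i)\bigr).$$

### A. The Estimator

Let $\nu(a)$ be the number of occurrences of $a$ in $\mathbf X$, and let $K_i=\nu(X_i)-1$ be the number of *other* positions that hold the symbol $X_i$. The Good-Turing statistics are

$$\phi_{n,j}=\frac{j+1}{n}\,\bigl|\{a:\nu(a)=j+1\}\bigr|=\frac1n\sum_{i=1}^n 1(K_i=j). \tag{2}$$

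Fix $0<\epsilon_2<\epsilon_1<1$, and set $N=\lfloor(\log n)^{\epsilon_1}\rfloor$ and $c_n=\lfloor(\log n)^{\epsilon_2}\rfloor$. We use only the following properties of these integers:

$$c_n\to\infty,\qquad c_n/N\to0,\qquad N\log N=o(\log n). \tag{3}$$

Throughout, $n$ is large enough that $\hat c\le c_n\le N\le n/2$.

**Definition 2** ([1, Definitions 3 and 4]). *Let $\zeta_n=\sum_{k=1}^N\zeta_{n,k}$, where*

$$\zeta_{n,k}=\log(c_n)\,\phi_{n,k-1}-\sum_{m=1}^N\sum_{\ell=0}^m\frac{(-c_n)^{-\ell}}{m}\binom m\ell\frac{(k+\ell-1)!}{(k-1)!}\,\phi_{n,k+\ell-1}. \tag{4}$$

**Theorem 1** ([1, Theorem 3]). *Every rare-events source satisfies*

$$\zeta_n\to\int_C\log x\,dP(x)\quad\text{and}\quad L_n-\zeta_n\to0\qquad\text{a.s.}$$

### B. Bounded Differences

Say that a function $F$ of $n$ independent random variables has *sensitivity* $D$ if changing any one argument changes $F$ by at most $D/n$. McDiarmid's inequality [13] states that such a function satisfies

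$$\Pr\bigl(|F-E[F]|\ge\tau\bigr)\le2\exp(-2n\tau^2/D^2)\qquad\text{for all }\tau>0. \tag{5}$$

If $\tau=n^{-1/4}$ and $D=O(n^{1/8})$, these bounds have a finite sum over $n$. By the Borel-Cantelli lemma,

$$F_n\text{ has sensitivity }O(n^{1/8})\quad\Longrightarrow\quad F_n-E[F_n]=O(n^{-1/4})\ \text{ a.s.} \tag{6}$$

This holds whatever the dependence between strings of different lengths.

## III. A Counting Lemma

Write $(j)_\ell=j(j-1)\cdots(j-\ell+1)$ for the number of ordered lists of $\ell$ distinct items chosen from $j$. Thus $(j)_0=1$, and $(j)_\ell=0$ when $0\le j<\ell$.

**Lemma 1.** *Let $K$ be the number of successes in $h\in\{n-1,n\}$ independent trials, each with success probability $x/n\in(0,1]$. For any set $J$ of integers and any $0\le\ell\le h$,*

$$\Bigl|E\bigl[(K)_\ell\,1(K-\ell\in J)\bigr]-x^\ell\Pr(K\in J)\Bigr|\le x^\ell\,\frac{\ell(\ell+x)}{n}.$$

*Proof:* The variable $(K)_\ell\,1(K-\ell\in J)$ counts the ordered lists of $\ell$ distinct trials such that every listed trial succeeds and the number of unlisted successes lies in $J$. Let $K'$ be the number of successes in the first $h-\ell$ trials. Summing over the $(h)_\ell$ possible lists gives

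$$E\bigl[(K)_\ell\,1(K-\ell\in J)\bigr]=x^\ell\cdot\frac{(h)_\ell}{n^\ell}\cdot\Pr(K'\in J).$$

The middle factor is a product of $\ell$ numbers in $[1-\ell/n,1]$, so it is within $\ell^2/n$ of one. The last factor differs from $\Pr(K\in J)$ by at most $\Pr(K'\ne K)\le\ell x/n$. □

## IV. The Single-Sequence Estimator

### A. The Estimator as an Average

The coefficients in (4) come from the Taylor polynomial of the logarithm at $c_n$,

$$T(x)=\log c_n-\sum_{m=1}^N\frac1m\Bigl(1-\frac x{c_n}\Bigr)^m=:\sum_{\ell=0}^N t_\ell x^\ell. \tag{7}$$

We need two facts about it. For $x\in C$ we have $0<x\le c_n$, so comparison with a geometric series gives

$$0\le T(x)-\log x=\sum_{m>N}\frac1m\Bigl(1-\frac x{c_n}\Bigr)^m\le\frac{c_n}{\check cN}. \tag{8}$$

Also, the binomial theorem and (3) give

$$W:=\sum_{\ell=0}^N|t_\ell|(2N)^\ell\le\log c_n+N(1+2N)^N=n^{o(1)}. \tag{9}$$

In this notation, (4) reads $\zeta_{n,k}=\sum_{\ell=0}^N t_\ell\,(k+\ell-1)_\ell\,\phi_{n,k+\ell-1}$. Substituting (2) and summing over $k=1,\dots,N$, we obtain

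$$\zeta_n=\frac1n\sum_{i=1}^n w(K_i),\qquad\text{where}\quad w(j)=\sum_{\ell=0}^N t_\ell\,(j)_\ell\,1(j-\ell<N). \tag{10}$$

The function $w$ vanishes for $j\ge2N$, and hence $|w(j)|\le W$ for all $j\ge0$.

### B. Consistency

Lemma 1 makes $w(K)$ a nearly unbiased estimate of $\log x$.

**Lemma 2.** *If $x\in C$ and $K$ is as in Lemma 1, then*

$$\bigl|E[w(K)]-\log x\bigr|\le\delta_n:=\frac{2N^2W}{n}+\frac{c_n}{\check cN}+\frac{b\hat c}{N},$$

*and $\delta_n\to0$.*

*Proof:* Apply Lemma 1 to each term of $w$, with $J$ the set of integers less than $N$. Since $\ell\le N$ and $x\le N$,

$$\bigl|E[w(K)]-T(x)\Pr(K<N)\bigr|\le 2N^2W/n.$$

Replacing $T(x)$ by $\log x$ costs at most $c_n/(\check cN)$, by (8). Then replacing $\Pr(K<N)$ by one costs at most $b\Pr(K\ge N)\le b\hat c/N$, by Markov's inequality. All three errors vanish by (3) and (9). □

*Proof of Theorem 1:* Given $X_i=a$, the count $K_i$ is binomial with $n-1$ trials and success probability $p_n(a)$. So (10) and Lemma 2, with $x=np_n(a)$, give

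$$\bigl|E[\zeta_n]-E[L_n]\bigr|\le\delta_n.$$

Grouping the terms of (10) by symbol gives

$$\zeta_n=\frac1n\sum_{a\in A_n}\nu(a)\,w\bigl(\nu(a)-1\bigr),$$

where unseen symbols contribute zero. Each summand has magnitude at most $2NW$, and changing one letter of $\mathbf X$ affects at most two summands. Thus $\zeta_n$ has sensitivity $8NW\le n^{o(1)}$, while $L_n$ has sensitivity $2b$. By (6), both $\zeta_n-E[\zeta_n]$ and $L_n-E[L_n]$ tend to zero a.s. Finally, weak convergence of the shadows on $C$ gives

$$E[L_n]=\int_C\log x\,dP_n(x)\to\int_C\log x\,dP(x).$$

Hence $\zeta_n$ and $L_n$ both converge a.s. to this limit. □

*Remark:* Convergence of the shadows entered only in the last display. Under (1) alone, the proof shows that almost surely both $\zeta_n-L_n$ and $\zeta_n-E[L_n]$ are

$$O(\delta_n+n^{-1/4})=O\bigl((\log n)^{\epsilon_2-\epsilon_1}\bigr).$$

We have $E[L_n]=\log n-H(p_n)$ and $L_n=\log n-H(p_{\mathbf X})-D(p_{\mathbf X}\|p_n)$, where $p_{\mathbf X}$ is the empirical distribution. The entropy and relative entropy estimates of [1, Theorems 4 and 5] therefore follow, with the same rate.

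## V. Related Estimators

A different choice of $J$ in Lemma 1 handles the symbols of one given frequency.

**Theorem 2** ([1, Theorem 2]). *Fix $k\ge1$, and let*

$$L_{n,k}=\frac kn\sum_{a:\,\nu(a)=k}\log\bigl(np_n(a)\bigr).$$

*For a rare-events source, both $\zeta_{n,k}$ and $L_{n,k}$ converge a.s. to*

$$\int_C\frac{x^{k-1}e^{-x}}{(k-1)!}\log x\,dP(x).$$

Taking $h=n$ instead of $h=n-1$ handles two sequences. Let $q_n$ be a second distribution on $A_n$ satisfying (1), and let $\mathbf Y=(Y_1,\dots,Y_n)$ be i.i.d. with distribution $q_n$, independent of $\mathbf X$. As in [1], assume that the law $\bar P_n$ of $(np_n(X_1),nq_n(X_1))$ has a weak limit $\bar P$ on $C^2$, and put $dQ=(y/x)\,d\bar P$. Define $\xi_n$ by the formula for $\zeta_n$, with each $\phi_{n,j}$ replaced by

$$\psi_{n,j}=\frac1n\sum_{i=1}^n1\bigl(\nu(Y_i)=j\bigr).$$

Here $\nu$ still counts occurrences in $\mathbf X$.

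**Theorem 3** ([1, Theorem 7]). *Under these assumptions, both $\xi_n$ and $\frac1n\log p_n(\mathbf Y)+\log n$ converge a.s. to $\int_{C^2}\log x\,dQ(x,y)$.*

## Appendix A: Symbols of a Given Frequency

*Proof of Theorem 2:* Take $n$ large enough that $k\le N$. As in (10),

$$\zeta_{n,k}=\frac1n\sum_{i=1}^n w_k(K_i),\qquad w_k(j)=\sum_{\ell=0}^N t_\ell\,(j)_\ell\,1(j-\ell=k-1).$$

The function $w_k$ vanishes for $j\ge2N$ and is bounded in magnitude by $W$. Grouping by symbol shows again that $\zeta_{n,k}$ has sensitivity $8NW$, and $L_{n,k}$ has sensitivity $2kb$. By (6), it remains to find the limits of the two means.

The probability of exactly $k-1$ successes in $n-1$ trials with success probability $x/n$ is

$$g_n(x)=\frac{(n-1)_{k-1}}{n^{k-1}}\cdot\frac{x^{k-1}}{(k-1)!}\Bigl(1-\frac xn\Bigr)^{n-k}.$$

Since $L_{n,k}=\frac1n\sum_i1(K_i=k-1)\log(np_n(X_i))$, we have

$$E[L_{n,k}]=\int_C g_n(x)\log x\,dP_n(x).$$

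Conditioning on $X_i$ and using Lemma 1 with $J=\{k-1\}$, followed by (8), gives

$$\bigl|E[\zeta_{n,k}]-E[L_{n,k}]\bigr|\le\frac{2N^2W}{n}+\frac{c_n}{\check cN}\to0.$$

For fixed $k$, we have $(n-k)\log(1-x/n)=-x+O(1/n)$ uniformly on $C$. Thus $g_n(x)\to x^{k-1}e^{-x}/(k-1)!$ uniformly on $C$, and the weak convergence of $P_n$ identifies the limit. □

## Appendix B: The Two-Sequence Estimator

*Proof of Theorem 3:* The variable $\frac1n\log p_n(\mathbf Y)+\log n$ has sensitivity $2b$ and mean

$$\mu_n=\sum_{a\in A_n} q_n(a)\log\bigl(np_n(a)\bigr)=\int_{C^2}\frac yx\log x\,d\bar P_n(x,y)\to\int_{C^2}\log x\,dQ(x,y).$$

Its convergence follows from (6), so it suffices to prove that $\xi_n-\mu_n\to0$ a.s.

The calculation leading to (10) gives $\xi_n=\frac1n\sum_i w(\nu(Y_i))$. Put

$$G_n=E[\xi_n\mid\mathbf X]=\sum_{a\in A_n} q_n(a)\,w\bigl(\nu(a)\bigr).$$

For each fixed value of $\mathbf X$, the estimator $\xi_n$ has sensitivity $2W$ as a function of $\mathbf Y$. Applying (5) conditionally and averaging over $\mathbf X$ yields

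$$\Pr\bigl(|\xi_n-G_n|\ge n^{-1/4}\bigr)\le2\exp\bigl(-\sqrt n/(2W^2)\bigr).$$

By (9) and the Borel-Cantelli lemma, $\xi_n-G_n\to0$ a.s.

Changing one letter of $\mathbf X$ changes at most two terms of $G_n$, each by at most $2\hat cW/n$. Hence $G_n$ has sensitivity $4\hat cW$, and $G_n-E[G_n]\to0$ a.s. by (6). Lastly, $\nu(a)$ is binomial with $n$ trials and success probability $p_n(a)$, so Lemma 2 gives $|E[G_n]-\mu_n|\le\delta_n\to0$. □
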